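\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\range}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Direct Convergence Proof for the Bi-level Nonlinear\\
Eigenvector Algorithm for Wasserstein Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein discriminant analysis (WDA) chooses a projection by maximizing a trace ratio whose matrices depend on the projection through optimal transport. Roh, Bai and Li introduced the algorithm WDA-nepv for this problem. They proved, under a monotonicity assumption, that its objective values converge and that its accumulation points solve an eigenvector-dependent nonlinear eigenvalue problem. In this paper, a short direct proof of their theorem is given. Each level of the algorithm supplies one scalar inequality, and we pass to the limit in both along the same subsequence. Eigenvectors enter only after the limit has been taken. Beyond elementary facts on compactness and symmetric matrices, the proof uses only the Ky Fan trace theorem, which is also proved.
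\end{abstract}

\section{Introduction}

Supervised linear dimensionality reduction looks for a low dimensional subspace in which labeled classes are well separated. Wasserstein discriminant analysis (WDA), due to Flamary, Cuturi, Courty and Rakotomamonjy \cite{flamary}, measures separation by entropy-regularized optimal transport (OT) \cite{cuturi}. The resulting problem has two levels: OT matrices are determined by the projection, and the projection is judged by a trace ratio built from these matrices.

The algorithm WDA-nepv of Roh, Bai and Li \cite{rbl} freezes the OT matrices, solves the remaining trace ratio optimization (TRopt), and repeats. Their main theorem \cite[Section~5.5]{rbl} establishes its convergence under a monotonicity assumption. The proof of that theorem is the subject of this paper.

\paragraph{Related work.}
The only proof of the theorem that we know of is the original one. It follows a sequence of eigenvector-dependent nonlinear eigenvalue problems (NEPvs) to its limit and then argues by contradiction. Li \cite{li} has since developed a general theory of the self-consistent field (SCF) iteration under a similar assumption, with a trace in place of the trace ratio, and has observed that an ascent inequality along the iterates is all that is needed \cite[Section~6.4]{li}. To apply that theory to WDA-nepv, one would still have to convert gains in the ratio into gains in a trace and to control the dependence of the OT matrices on the projection. Liu, Cai, Chen and Li \cite{liu} analyze SCF for a different, ratio trace, formulation of WDA.

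The devices used below are classical. Passing to the limit in an ascent inequality with a fixed competitor is the standard argument for minorize-maximize methods. The closest model for our proof is that of Razaviyayn, Hong and Luo \cite[Theorem~1]{rhl}, who treat continuous surrogates on convex sets. The same device, applied to the inner level, is the argument behind Berge's maximum theorem \cite{berge}. Replacing a ratio by a difference goes back at least to Dinkelbach \cite{dinkelbach}; see \cite{ngo} for trace ratios. We borrow these ideas but invoke none of these results.

\paragraph{Contributions.}
We prove all four statements of the theorem of \cite{rbl} with no additional hypothesis. Two choices make the proof short. First, we show that an accumulation point maximizes its own frozen trace ratio \emph{before} saying anything about eigenvectors, which reverses the order of \cite{rbl}. Second, we let the OT matrices converge together with the projections, so that no separate continuity or boundedness result for the objective is needed. The argument also shows that the eigenvalue gap assumed in the last statement matters only for uniqueness. As in \cite{rbl}, the monotonicity assumption is a hypothesis of the theorem; we do not claim that it holds for every dataset.

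\paragraph{Paper outline.}
Section~\ref{sec:wda} defines WDA and WDA-nepv. Section~\ref{sec:exist} reviews the original analysis for comparison. Section~\ref{sec:cvg} contains the theorem and its proof, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
We fix $1\le p\le d$ and write $\OO:=\{P\in\RR^{d\times p}\mid P^TP=I_p\}$, a compact set. The column space of $P$ is $\range(P)$. The eigenvalues of a symmetric $H\in\RR^{d\times d}$ are $\lambda_1(H)\ge\cdots\ge\lambda_d(H)$. We call $P\in\OO$ a \emph{dominant eigenbasis} of $H$ if $HP=P\Lambda$ for a matrix $\Lambda$ with eigenvalues $\lambda_1(H),\ldots,\lambda_p(H)$. We set $0\log 0=0$.

\paragraph{Acronyms.}
NEPv: eigenvector-dependent nonlinear eigenvalue problem; OT: optimal transport; SCF: self-consistent field; TRopt: trace ratio optimization; WDA: Wasserstein discriminant analysis.

\section{Wasserstein Discriminant Analysis}\label{sec:wda}

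In this section, we recall the problem and the algorithm from \cite{flamary,rbl}, writing all transport matrices as a single variable $T$.

\paragraph{Data setup.}
Class $c\in\{1,\ldots,C\}$ consists of points $x^c_1,\ldots,x^c_{n_c}\in\RR^d$. Put $z^{c,c'}_{ij}:=x^c_i-x^{c'}_j$. Let $\UU$ be the set of families $T=(T^{c,c'})_{c\le c'}$ in which $T^{c,c'}$ is a non-negative $n_c\times n_{c'}$ matrix with row sums $1/n_c$ and column sums $1/n_{c'}$. This set is nonempty, compact and convex.

\paragraph{Inner level.}
For a regularization parameter $\lambda\ge0$, the total regularized transport cost is
\[
E(P,T):=\sum_{c\le c'}\sum_{ij}\Big(\lambda\,T^{c,c'}_{ij}\,\|P^Tz^{c,c'}_{ij}\|_2^2+T^{c,c'}_{ij}\log T^{c,c'}_{ij}\Big).
\]
Since $t\log t$ is continuous and strictly convex on $[0,1]$, the function $E$ is continuous on $\OO\times\UU$ and strictly convex in $T$. Hence there is a unique minimizer
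\begin{equation}\label{eq:inner}
T(P):=\argmin_{T\in\UU}E(P,T).
\end{equation}
The minimization separates over the pairs $(c,c')$, so the blocks of $T(P)$ are exactly the OT matrices $T^{c,c'}(P)$ of \cite{rbl}.

\paragraph{Outer level.}
For $T\in\UU$ and $Q\in\OO$, let
\[
A(T):=\sum_{c<c'}\sum_{ij}T^{c,c'}_{ij}z^{c,c'}_{ij}(z^{c,c'}_{ij})^T,\qquad
B(T):=\sum_{c}\sum_{ij}T^{c,c}_{ij}z^{c,c}_{ij}(z^{c,c}_{ij})^T,
\]
and
\[
q(Q,T):=\frac{\tr(Q^TA(T)Q)}{\tr(Q^TB(T)Q)}.
\]
As a rational function of $(Q,T)$, the ratio $q$ is continuous wherever its denominator is nonzero. The between and within cross-covariance matrices are $C_b(P):=A(T(P))$ and $C_w(P):=B(T(P))$, and WDA is the problem
\[
\max_{P\in\OO}\left\{f(P):=q(P,T(P))=\frac{\tr(P^TC_b(P)P)}{\tr(P^TC_w(P)P)}\right\}.
\]

\paragraph{WDA-nepv.}
From any $P_0\in\OO$, the algorithm computes
\begin{equation}\label{eq:alg}
T_k=T(P_k),\qquad P_{k+1}\in\argmax_{Q\in\OO}\,q(Q,T_k),\qquad k=0,1,\ldots.
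\end{equation}
As in the analysis of \cite{rbl}, both subproblems are taken to be solved exactly. Any maximizer may be chosen.

\section{Existing Analysis}\label{sec:exist}

Nothing in this section is used later. The proof in \cite{rbl} starts from the NEPv characterization of TRopt, by which $P_{k+1}$ is a dominant eigenbasis of the auxiliary matrix
\[
\widetilde H_k=C_b(P_k)-q(P_{k+1},T_k)\,C_w(P_k).
\]
It derives monotonicity from this, bounds $f$ by means of a uniform lower eigenvalue bound, and picks an accumulation point $P_*$. Its main part then has four steps.
\begin{itemize}
\item A limit $\widehat P_*$ of the successors $P_{k+1}$ is extracted. It is a dominant eigenbasis of a limit $\widetilde H_*$ of the auxiliary matrices. This step relies on the continuity of ordered eigenvalues and on that of $C_b$ and $C_w$, which is taken for granted.
\item The matrix $P_*$ is shown by contradiction to be a dominant eigenbasis of $\widetilde H_*$ too. A trace deficit is converted into a ratio deficit by a uniform upper eigenvalue bound, and is carried back to a finite iterate by two approximation estimates.
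\item The matrix $\widetilde H_*$ is identified with $C_b(P_*)-f(P_*)C_w(P_*)$.
\item An eigenvalue gap gives $\range(\widehat P_*)=\range(P_*)$, which transfers the optimality of $\widehat P_*$ to $P_*$.
\end{itemize}
The proof below replaces these four steps by one limit and one identity, \eqref{eq:limit} and \eqref{eq:identity}. It needs no auxiliary matrices, no limit of successors and neither uniform bound.

\section{Convergence of WDA-nepv}\label{sec:cvg}

We first state the monotonicity assumption of \cite{rbl}, with its constant renamed $\gamma$. We then recall the theorem of Ky Fan \cite{fan}, with the familiar proof by rotating one column.

\begin{assumption}\label{as:mono}
There is a constant $\gamma>0$ such that, for all $P,\widehat P\in\OO$ and $\eta\in\RR$,
\[
q(\widehat P,T(P))\ge f(P)+\eta\quad\Longrightarrow\quad f(\widehat P)\ge f(P)+\gamma\eta.
\]
\end{assumption}

\begin{theorem}[Ky Fan]\label{thm:fan}
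Let $H\in\RR^{d\times d}$ be symmetric. The maximum of $\tr(Q^THQ)$ over $Q\in\OO$ is $\sum_{i\le p}\lambda_i(H)$, and the maximizers are exactly the dominant eigenbases of $H$.
\end{theorem}

\begin{proof}
Let $P$ be a maximizer; one exists by compactness. Take unit vectors $x\in\range(P)$ and $y\perp\range(P)$. The trace depends only on $\range(P)$, so we may suppose that $x$ is a column of $P$. Replacing this column by $(x+ty)/\sqrt{1+t^2}$ cannot increase the trace, that is,
\[
2t\,x^THy\le t^2\,(x^THx-y^THy)\qquad\text{for all }t\in\RR.
\]
Hence $x^THy=0$ and $x^THx\ge y^THy$. So $\range(P)$ and $\range(P)^\perp$ are invariant under $H$, and every eigenvalue on the first is at least every eigenvalue on the second. Thus $P$ is a dominant eigenbasis. All dominant eigenbases give the same trace $\sum_{i\le p}\lambda_i(H)$, so all are maximizers.
\end{proof}

We can now state and prove the convergence theorem of Roh, Bai and Li.

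\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:mono} hold, and let the sum of the $p$ smallest eigenvalues of $C_w(P)$ be positive for each $P\in\OO$. Then every sequence $\{P_k\}$ satisfying \eqref{eq:alg} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The values $f(P_k)$ are nondecreasing and converge.
\item The sequence $\{P_k\}$ has an accumulation point, and $\lim_{k\to\infty}f(P_k)=f(P_*)$ for every accumulation point $P_*$.
\item Every such $P_*$ is a dominant eigenbasis of $H_*:=C_b(P_*)-f(P_*)\,C_w(P_*)$.
\item Every such $P_*$ satisfies
\begin{equation}\label{eq:fixed}
P_*\in\argmax_{Q\in\OO}\frac{\tr(Q^TC_b(P_*)Q)}{\tr(Q^TC_w(P_*)Q)}.
\end{equation}
If $\lambda_p(H_*)>\lambda_{p+1}(H_*)$, the maximizer is unique up to right multiplication by an orthogonal $p\times p$ matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fan} for $-C_w(P)$, the denominator of $q(Q,T(P))$ is positive for all $P,Q\in\OO$. Apply Assumption~\ref{as:mono} with $P=P_k$, $\widehat P=P_{k+1}$ and $\eta=q(P_{k+1},T_k)-f(P_k)$. Since $P_{k+1}$ maximizes $q(\cdot,T_k)$, we obtain
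\begin{equation}\label{eq:ascent}
f(P_{k+1})-f(P_k)\ \ge\ \gamma\,\big[q(Q,T_k)-f(P_k)\big]\qquad\text{for all }Q\in\OO.
\end{equation}

\medskip\noindent
(a) and (b). Taking $Q=P_k$ in \eqref{eq:ascent} gives $f(P_{k+1})\ge f(P_k)$. As $\OO$ is compact, $\{P_k\}$ has accumulation points; let $P_*$ be any of them. As $\UU$ is compact, $(P_k,T_k)\to(P_*,T_*)$ along some subsequence, with $T_*\in\UU$. Along it, the inequality $E(P_k,T_k)\le E(P_k,T)$ becomes
\[
E(P_*,T_*)\le E(P_*,T)\qquad\text{for all }T\in\UU,
\]
so $T_*=T(P_*)$ by uniqueness in \eqref{eq:inner}. Therefore $f(P_k)=q(P_k,T_k)$ tends to $q(P_*,T_*)=f(P_*)$ along the subsequence and, being monotone, along the whole sequence.

\medskip\noindent
(c) and (d). Fix $Q\in\OO$ and pass to the limit in \eqref{eq:ascent} along the same subsequence. The left side tends to $0$ by (a), so
\begin{equation}\label{eq:limit}
q(Q,T_*)\le f(P_*)=q(P_*,T_*).
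\end{equation}
This is \eqref{eq:fixed}. By the definition of $H_*$,
\begin{equation}\label{eq:identity}
\tr(Q^TH_*Q)=\tr(Q^TC_w(P_*)Q)\,\big[q(Q,T_*)-f(P_*)\big].
\end{equation}
By \eqref{eq:limit}, this is at most $0$, and it equals $0$ exactly at the maximizers in \eqref{eq:fixed}. These maximizers, $P_*$ among them, are therefore the maximizers of $\tr(Q^TH_*Q)$, which by Theorem~\ref{thm:fan} are the dominant eigenbases of $H_*$. This proves (c). If $\lambda_p(H_*)>\lambda_{p+1}(H_*)$, the eigenvectors with eigenvalue at least $\lambda_p(H_*)$ span a space of dimension $p$, and the dominant eigenbases are its orthonormal bases. This completes (d).
\end{proof}

\paragraph{Relation to the original statement.}
In \cite{rbl}, the sum of the $p$ smallest eigenvalues of $C_w(P)$ is assumed to have a uniform lower bound, and the sum of the $p$ largest a uniform upper bound. The lower bound is a positive one, as its use there to bound $f$ requires, so it implies the hypothesis of Theorem~\ref{thm:main}. Statement (d) is written there as $P_*=\argmax$, under the gap condition. The ratio depends only on $\range(Q)$, so uniqueness up to an orthogonal factor is the strongest meaning this equality can have.

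\paragraph{Remark: inexact solution of TRopt.}
Assumption~\ref{as:mono} and the optimality of $P_{k+1}$ were used only to obtain \eqref{eq:ascent}, where any positive constant would do. As a result, the same proof covers early termination of the TRopt solver of \cite{rbl}. That solver starts from $Q_0=P_k$ and takes $Q_{j+1}$ to be a dominant eigenbasis of $C_b(P_k)-q(Q_j,T_k)C_w(P_k)$.

To see this, write $w(Q)=\tr(Q^TC_w(P_k)Q)$. The uniform bounds of \cite{rbl} give $0<\alpha\le w(Q)\le\omega$ with $\alpha,\omega$ independent of $k$ and $Q$. By Theorem~\ref{thm:fan},
\[
w(Q_{j+1})\big[q(Q_{j+1},T_k)-q(Q_j,T_k)\big]\ \ge\ w(Q)\big[q(Q,T_k)-q(Q_j,T_k)\big]\qquad\text{for all }Q\in\OO.
\]
Taking $Q=Q_j$ shows that no step decreases $q(\cdot,T_k)$. Taking $j=0$ and $Q$ a maximizer of $q(\cdot,T_k)$ shows that the first step gains at least the fraction $\alpha/\omega$ of the best possible gain. Hence, if $P_{k+1}=Q_{j_k}$ for any $j_k\ge1$, Assumption~\ref{as:mono} yields \eqref{eq:ascent} with $\gamma\alpha/\omega$ in place of $\gamma$, and (a)--(d) still hold. The case $j_k\equiv1$ is an SCF iteration of the kind studied in \cite{li}.

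\section{Conclusion and Future Works}\label{sec:concl}

\paragraph{Conclusion.}
The convergence theorem for WDA-nepv follows by taking limits in two inequalities. The inner one shows that the limiting transport matrices are the OT matrices of the limiting projection. The outer one shows that this projection maximizes its own frozen trace ratio. The NEPv is obtained from that maximality by clearing a denominator.

\paragraph{Future works.}
Theorem~\ref{thm:main} remains conditional on Assumption~\ref{as:mono}, or at least on \eqref{eq:ascent}. It would be useful to have checkable conditions on the data and on $\lambda$ under which \eqref{eq:ascent} holds along the iterates. Convergence of the whole sequence of subspaces $\range(P_k)$ is asserted neither here nor in the theorem of \cite{rbl}, and is a further question.

\end{document}
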